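# A Short Proof of a Corrected Best-Response Theorem for Adaptive Cyber Defense

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu, Hu and Liu stated that their adaptive reinforcement learning algorithm settles on a best response, with probability tending to one, against an attacker whose exploration diminishes. We show that this statement is false under its printed hypotheses, and we give a short proof of a corrected one. Suppose that both exploration rates vanish and the defender's is not summable. Suppose also that the attacker's rate is negligible relative to the defender's, or that all attacks have the same best responses. Then the defender plays a best response with probability tending to one. If best responses are unique, the original conclusion follows. The proof is a union bound over one window of time. Under the original rate assumptions, our conditions are also necessary whenever the attacker's moves that are possible under every defense form a strongly connected graph.

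**Keywords**

Adaptive cyber defense, reinforcement learning, best response

## 1. INTRODUCTION

A defender who can reconfigure a system often sees the damage done by an attack without seeing the attack itself. Motivated by Heartbleed, Zhu, Hu and Liu [7] proposed a learning rule for this situation. The defender usually repeats the better of its last two defenses and occasionally tries another one. The attacker occasionally changes its attack by an unknown rule.

Their main result, [7, Theorem 4.1], asserts that play settles on a best response as exploration diminishes. The argument uses a spanning-tree formula for stationary distributions, a seven-claim comparison of trees, and an ergodicity estimate for an inhomogeneous Markov chain.

That theorem cannot be proved as printed, because it is false. Its hypotheses allow the attacker to move on the same time scale on which the defender searches. They also allow ties, which make the defender oscillate.

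**Contributions.** We correct the theorem and prove it directly.

- Theorem 4.1 gives the conclusion of [7] under the conditions listed in the abstract. The proof uses only the union bound and $1-x\le e^{-x}$. It needs no irreducibility, aperiodicity or monotonicity assumption.
- Examples 4.1 and 4.2 satisfy all the hypotheses of [7, Theorem 4.1] and violate its conclusion. The first uses the exploration rates of the simulations in [7].
- Theorem 4.2 shows that the correction loses nothing for attackers whose moves that are possible under every defense form a strongly connected graph. These include all irreducible attackers that ignore the defense. For such attackers, Theorem 4.1 covers every instance of [7, Theorem 4.1] that is true.

## 2. RELATED WORK

The model and the algorithms are those of [7]. They build on the payoff-based dynamics of Marden, Young, Arslan and Shamma [5] and on the two-step rule of Zhu and Martínez [8]. Both papers use Young's resistance trees [6], and [8] adds strong ergodicity to handle diminishing rates. The closest later work is by Hu, Zhu, Chen and Liu [4]. There all players run a similar rule, and the tree formula is used to study convergence to states of maximum stochastic potential. We are not aware of an earlier correction or a shorter proof of the theorem in [7].

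The general ideas behind our argument are known. Ellison [3] identifies long-run behavior by comparing the time needed to enter a set with the time needed to leave it. Looking back to the last step at which a process forgets its past is a standard regeneration argument. Dang, Jansen and Lehre [1] show, in a different model, that a search retaining a single solution can fail to track a moving optimum. Our contribution is a direct argument for this algorithm and the conditions under which it converges.

## 3. PROBLEM FORMULATION

### 3.1 The system model

Let $\mathcal D$ be a set of $n$ defenses and $\mathcal A$ a set of $m$ attacks. The defender wants to minimize $U:\mathcal D\times\mathcal A\to\mathbb R$. Write $s(t)=(d(t),a(t))$ and $u(t)=U(s(t))$. The pairs $s(0),s(1)$ are arbitrary, and *step* $k\ge1$ produces $s(k+1)$.

At step $k$ each player tosses a coin to decide whether to *explore*. The defender explores with probability $\epsilon_d(k)$ and the attacker with probability $\epsilon_a(k)$, where both sequences are deterministic. An exploring attacker draws $a(k+1)$ from a distribution $\mathrm{ALG}_a(d(k),a(k))$. Otherwise $a(k+1)=a(k)$. All coins and draws use independent sources of randomness.

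### 3.2 Adaptive cyber defense

Let $B(a)=\arg\min_d U(d,a)$ be the set of best responses to $a$, and let $S_{BR}=\{(d,a):d\in B(a)\}$. The conclusion of [7, Theorem 4.1] is

$$\lim_{t\to\infty}\mathbb P\big(s(t)=s(t+1)\in S_{BR}\big)=1.\tag{1}$$

## 4. ADAPTIVE REINFORCEMENT LEARNING ALGORITHM

### 4.1 Algorithm

Algorithm 1 of [7] acts as follows at step $k$.

- If the defender explores, $d(k+1)$ is uniform on $\mathcal D\setminus\{d(k-1),d(k)\}$.
- Otherwise it *exploits*: $d(k+1)=d(k)$ if $u(k)<u(k-1)$, and $d(k+1)=d(k-1)$ if not.

We take $n\ge3$, which is needed for exploration to be defined. Two properties of an exploiting step $k$ are immediate.

**(F1)** $d(k+1)\in\{d(k-1),d(k)\}$.

**(F2)** If $a(k-1)=a(k)=a(k+1)$, then $u(k+1)=\min\{u(k-1),u(k)\}$.

### 4.2 Analysis

In [7], conclusion (1) is asserted under the following two assumptions.

**Assumption 4.1.**

*(A1) $\epsilon_d(t)\to0$ and $\epsilon_a(t)\to0$.*

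*(A2) One of the ratios $\epsilon_d(t)/\epsilon_a(t)$ and $\epsilon_a(t)/\epsilon_d(t)$ has a limit.*

*(A3) $\sum_t\epsilon_d(t)=\sum_t\epsilon_a(t)=\infty$.*

*(A4) $\epsilon_a(t)<\epsilon_d(t)(1-\epsilon_d(t))(1-\epsilon_a(t))$ for all large $t$.*

**Assumption 4.2.** *The rule $\mathrm{ALG}_a$ induces an irreducible, aperiodic Markov chain.*

From these we will use only (A1) and $\sum_t\epsilon_d(t)=\infty$, together with one of the following conditions.

**(C1)** $\epsilon_a(t)=o(\epsilon_d(t))$.

**(C2)** $B(a)$ is the same set for every attack $a$.

Call step $k$ a *hit* if the defender explores and one of $d(k-1),d(k),d(k+1)$ lies in $B(a(k))$. Call an exploration by the defender at step $k\ge3$ *isolated* if none of the nine other coins at steps $k-2,\dots,k+2$ calls for exploration.

For $L>0$, the *$L$-window* ending at $t$ is $W=\{\tau,\dots,t\}$, where $\tau$ is the largest integer with $\sum_{k=\tau}^t\epsilon_d(k)\ge L$. If $\epsilon_d$ vanishes and is not summable, the window exists for large $t$ and $\tau\to\infty$. The sum then tends to $L$, since it exceeds $L$ by less than $\epsilon_d(\tau)$.

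**Lemma 4.1.** *If step $k$ is an isolated hit, then $d(k+2),d(k+3)\in B(a(k))$.*

**Proof:** The attack is constant at times $k-2,\dots,k+3$. Applying (F2) at steps $k-1$, $k+1$ and $k+2$ gives

$$u(k)\le u(k-1),\qquad u(k+3)=u(k+2)=\min\{u(k),u(k+1)\}.$$

So $u(k+2)$ and $u(k+3)$ both equal $\min\{u(k-1),u(k),u(k+1)\}$. Since $k$ is a hit, this is $\min_dU(d,a(k))$. •

**Theorem 4.1.** *Suppose that (A1) holds, that $\sum_t\epsilon_d(t)=\infty$, and that (C1) or (C2) holds. Then, for every rule $\mathrm{ALG}_a$,*

$$\lim_{t\to\infty}\mathbb P\big(s(t),s(t+1)\in S_{BR}\ \text{ and }\ a(t)=a(t+1)\big)=1.\tag{2}$$

*If, in addition, each attack has a unique best response, then (1) holds.*

**Proof:** Fix $L>0$ and let $W=\{\tau,\dots,t\}$ be the $L$-window. Put $\eta=\sup_{k\ge\tau-2}\max\{\epsilon_d(k),\epsilon_a(k)\}$, so that $\eta\to0$ as $t\to\infty$. We discard four events.

1. *There is no hit in $W$.* Given the past, step $k$ is a hit with probability at least $\epsilon_d(k)/n$, because a best response is either among $d(k-1),d(k)$ or among the candidates for exploration. So this event has probability at most $\prod_{k\in W}(1-\epsilon_d(k)/n)\le e^{-L/n}$.
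2. *The sets $B(a(\tau)),\dots,B(a(t+1))$ are not all equal.* This is impossible under (C2). Under (C1) its probability is at most $\sum_{k\in W}\epsilon_a(k)\to0$.
3. *Some exploration by the defender in $W$ is not isolated.* The probability is at most $9\eta\sum_{k\in W}\epsilon_d(k)\to0$.
4. *Some player explores at step $t-1$ or $t$.* The probability is at most $4\eta\to0$.

Suppose that none of these occurs. Let $B$ be the common set of best responses, and let $k$ be the **last** hit in $W$. Then $k\le t-2$, and Lemma 4.1 gives $d(k+2),d(k+3)\in B$.

Whenever $d(j-1),d(j)\in B$ with $k<j\le t$, the defender exploits at step $j$, since an exploration would be a later hit. Hence $d(j+1)\in B$ by (F1). By induction, $d(t),d(t+1)\in B$. Also $a(t)=a(t+1)$, as the attacker does not explore at step $t$.

Thus the event in (2) fails with probability at most $e^{-L/n}+o(1)$. Since $L$ is arbitrary, (2) follows. When best responses are unique, that event forces $s(t)=s(t+1)$, which gives (1). •

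**Remark 4.1.** The four estimates need no limiting assumptions. For any $3\le\tau\le t$, with $\Lambda=\sum_{k=\tau}^t\epsilon_d(k)$, the event in (2) fails with probability at most

$$e^{-\Lambda/n}+\sum_{k=\tau}^t\epsilon_a(k)+(9\Lambda+4)\eta.$$

For example, let $\epsilon_d(t)=t^{-p}$ and $\epsilon_a(t)=t^{-q}$ with $0<p<1$ and $q>p$. The window with $L=n\log t$ has length $o(t)$ and gives the bound $O\big((t^{-p}+t^{p-q})\log t\big)$. •

**Remark 4.2.** If ties are resolved in favor of the latest defense, as in [4], Theorem 4.1 gives (1) without uniqueness. Indeed, (F1) and (F2) still hold, and $u(k+2)\le u(k+1)$ now forces $d(k+3)=d(k+2)$. The defense then stays constant up to time $t+1$. •

### 4.3 Counterexamples and necessity

This subsection is not needed for the proof above. It shows why the hypotheses had to change.

We use the Poisson limit theorem [2, Section 3.6]. For finite families of independent events whose largest probability tends to $0$ and whose probabilities have sum tending to $\lambda$, the probability that exactly $\ell$ occur tends to $e^{-\lambda}\lambda^\ell/\ell!$. For $\lambda=0$ this is the union bound.

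**Example 4.1 (comparable rates).** Let $\mathcal D=\mathcal A=\{0,1,2\}$ and $U(d,a)=(d-a)\bmod 3$, so that $B(a)=\{a\}$. Let $\mathrm{ALG}_a$ be uniform on $\mathcal A$, and take

$$\epsilon_a(t)=1/\sqrt t,\qquad \epsilon_d(t)=\min\{1,3/\sqrt t\}.$$

Assumptions 4.1 and 4.2 hold.

Consider the event that, in the $1$-window, the defender never explores and the attacker explores at least once. Its probability tends to $e^{-1}(1-e^{-1/3})$. On this event, (F1) gives $d(t+1)\in\{d(\tau-1),d(\tau)\}$. Given this event and the history up to time $\tau$, the attack $a(t+1)$ is uniform, so it avoids those two values with probability at least $1/3$. Therefore

$$\liminf_{t\to\infty}\mathbb P\big(s(t+1)\notin S_{BR}\big)\ge\tfrac13e^{-1}(1-e^{-1/3})>0.03.$$

Both (1) and (2) fail, however ties are resolved. •

**Example 4.2 (ties).** Keep the same sets and $\mathrm{ALG}_a$, let $U$ be constant, and take $\epsilon_d(t)=1/\sqrt t$ and $\epsilon_a(t)=1/t$. Assumptions 4.1 and 4.2 hold, as do (C1) and (C2).

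Exploration always gives $d(k+1)\ne d(k)$, and exploitation always gives $d(k+1)=d(k-1)$. So consecutive defenses differ forever after the first exploration, which occurs almost surely. The probability in (1) tends to $0$. •

**Remark 4.3.** The examples locate two gaps in [7]. There, (A4) is used to argue that the heaviest spanning tree is rooted at a best response. When the rates are comparable, other trees can have weights of the same order, and their roots retain stationary mass. In addition, Claim 2 in the proof of [7, Lemma 4.2] has play return to the diagonal without exploration, which fails at a tie. •

For the converse we must make Assumption 4.2 precise, since $\mathrm{ALG}_a$ may depend on the defense. Let $G$ be the directed graph on $\mathcal A$ with an edge $a\to a'$ when $\mathrm{ALG}_a(d,a)$ gives $a'$ positive probability for every $d$. If $\mathrm{ALG}_a$ ignores the defense, irreducibility means exactly that $G$ is strongly connected.

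**Theorem 4.2.** *Suppose that Assumption 4.1 holds and $G$ is strongly connected. Then (1) holds if and only if both of the following are true: each attack has a unique best response, and (C1) or (C2) holds.*

**Proof:** Sufficiency is Theorem 4.1, so assume (1). By (A2) and (A4), $\epsilon_a(t)/\epsilon_d(t)$ tends to some $\gamma\in[0,1]$. Let $\delta>0$ bound from below the probabilities of all edges of $G$ under all defenses.

*Claim 1: $\liminf_t\mathbb P(a(t)=a)>0$ for every attack $a$.*

Use the $1$-window defined with $\epsilon_a$ in place of $\epsilon_d$. Given $a(\tau)$, choose a path in $G$ from $a(\tau)$ to $a$, of length $\ell<m$. The attacker explores exactly $\ell$ times in the window with probability tending to $e^{-1}/\ell!$. It then follows the path with probability at least $\delta^\ell$. This proves the claim.

From now on use the $1$-window $W$ for $\epsilon_d$, so that $\sum_{k\in W}\epsilon_a(k)\to\gamma$. By (1) and Claim 1, each event

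$$H_a=\{s(\tau-1)=s(\tau)\in S_{BR},\ a(\tau)=a\}$$

has probability bounded away from zero for large $t$. On $H_a$, by (F1), the defense stays equal to $d(\tau)$ until the defender next explores.

*Claim 2: Best responses are unique.*

Suppose that $|B(a)|\ge2$. Given $H_a$, with probability at least $e^{-\gamma}e^{-1}/n-o(1)$, the attacker does not explore in $W$, while the defender explores exactly once and draws another member of $B(a)$. The tie rule then makes the defender alternate between two distinct defenses. So $d(t)\ne d(t+1)$, which contradicts (1).

*Claim 3: (C1) or (C2) holds.*

Otherwise $\gamma>0$, and by connectivity some edge $a\to a'$ has $B(a)\ne B(a')$. These sets are disjoint by Claim 2. Given $H_a$, with probability at least $e^{-1}\gamma e^{-\gamma}\delta-o(1)$, the defender does not explore in $W$, while the attacker explores exactly once and moves to $a'$. Then $d(t+1)=d(\tau)\notin B(a(t+1))$, which again contradicts (1). •

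## 5. ROBUST REINFORCEMENT LEARNING ALGORITHM

For completeness we record the second result of [7]. The argument here is essentially theirs.

### 5.1 Algorithm

Let $D_{MM}(t)$ consist of the defenses whose largest observed utility up to time $t$ is smallest, with value $-\infty$ for an untried defense. The defender draws $d(t+1)$ uniformly from $D_{MM}(t)$ with probability $1-\epsilon_d(t)$. Otherwise it draws uniformly from the complement, or from $\mathcal D$ if the complement is empty. The target set is $D_{MM}=\arg\min_d\max_aU(d,a)$.

### 5.2 Analysis

Join $(d,a)$ to $(d',a')$, for every $d'$, whenever $\mathrm{ALG}_a(d,a)$ gives $a'$ positive probability.

**Proposition 5.1.** *Suppose that this directed graph is strongly connected, that $\inf_t\epsilon_a(t)>0$, and that $\epsilon_d(t)\to\epsilon_d^*\in(0,1)$. If $D_{MM}\ne\mathcal D$, then $\mathbb P(d(t)\in D_{MM})\to1-\epsilon_d^*$.*

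**Proof:** At all late steps, each edge leaving the current pair is followed with conditional probability at least some $c>0$. Any given pair is therefore played within the next $nm$ steps with conditional probability at least $c^{nm}$. So almost surely every pair is eventually played, and from then on $D_{MM}(t)=D_{MM}$. Hence $\mathbb P(d(t+1)\in D_{MM})=1-\epsilon_d(t)+o(1)$. •

In particular, the constant $\epsilon_d^*$ in [7, Theorem 5.1] should be read as the limit of $\epsilon_d(t)$. An arbitrary lower bound does not suffice.

## 6. DISCUSSION AND CONCLUSIONS

The adaptive algorithm succeeds when a window of time is long enough to contain a hit and the best responses do not change within it. A constant-factor advantage in exploration, which is all that (A4) guarantees, does not generally provide such windows. In the simulations of [7, Section 6.1], the ratio of the rates is $1/3$ and the attacker explores uniformly among the other attacks. By Theorem 4.2, conclusion (1) fails there unless one defense is the unique best response to all ten attacks.

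Theorem 4.1 allows any dependence of $\mathrm{ALG}_a$ on the defense. We have proved that its conditions are necessary only under Assumption 4.1 with $G$ strongly connected.
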